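# A short proof of a corrected limit theorem for the random integration test of high dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Wen, Jiang, Wang and Zhang (2023) state that their random integration statistic for comparing two covariance matrices is asymptotically normal. They assume a factor model with bounded eighth moments, a trace condition that excludes dominant eigenvalues, and comparable sample sizes. We show that the statement is false as it stands: for Gaussian data with identity covariance, the null limit has a chi-square component. Under the same three conditions, we find the correct asymptotic distribution, under the null hypothesis and under every alternative. We also give a necessary and sufficient condition for normality, which recovers every case in which the original statement is true. The proof is short and self-contained apart from Burkholder's inequality and textbook facts on weak convergence. It replaces the usual high-order trace expansions by one operator norm bound.

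**Key words and phrases:** Covariance matrix, degenerate U-statistic, high-dimensional data, random integration.

## 1. Introduction

Consider independent samples $\mathbf X_1,\dots,\mathbf X_m$ and $\mathbf Y_1,\dots,\mathbf Y_n$ from two populations in $\mathbb R^p$ with covariance matrices $\Sigma_1$ and $\Sigma_2$. The problem is to test

$$H_0:\Sigma_1=\Sigma_2\quad\text{against}\quad H_1:\Sigma_1\ne\Sigma_2 \tag{1.1}$$

when $p$ may far exceed $m$ and $n$.

Schott (2007) based a test for Gaussian data on the Frobenius norm of $\Sigma_1-\Sigma_2$. Li and Chen (2012) treated a general factor model, and proved asymptotic normality of their U-statistic by a martingale argument with lengthy trace calculations. To gain power against small diagonal differences, Jiang et al. (2023) added the squared difference of the traces and obtained a statistic $\mathrm{RI}_{m,n}$. Their main result, Theorem 2, asserts that $\mathrm{RI}_{m,n}$ is asymptotically normal under Conditions E1–E3 below.

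**That theorem is false as stated, so what we prove is a corrected version.** The added term estimates the square of a single real number. When that number is zero, the estimator behaves like a centered $\chi^2_1$ variable in every dimension. For Gaussian data under $H_0$, it carries one third of the variance of $\mathrm{RI}_{m,n}$.

Non-normal limits for related statistics are known. Zhang, Wang and Zhu (2022) regard the matrices $\mathbf X_j\mathbf X_j^\top$ as vectors, as we do. Taking the means to be zero and assuming a fourth moment comparison, they approximate the null law of the Frobenius statistic by a chi-square mixture. Wang and Xu (2022) and Huang et al. (2023) use Lindeberg replacement to compare second-order statistics with Gaussian quadratic forms. To apply such results here, one must still reduce a fourth-order statistic, verify moment conditions, and analyze the spectrum of the Gaussian form. Wang (2026) studies the calibration of two-sample random integration tests and separates a rank-one direction in a Gaussian mean problem. We have seen only part of that paper, and claim no priority for the idea that a rank-one weight produces a chi-square term.

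Our argument sets the squared term aside at the start and proves one normal approximation for everything else. It has three features.

1. It uses no assumption beyond E1–E3, and treats the null hypothesis and all alternatives together.
2. The conditional variances of the martingale are controlled by an operator norm bound, without being expanded into traces. No Gaussian replacement or spectral decomposition is needed.
3. With the trace term deleted, it also proves the central limit theorem of Li and Chen (2012) under E1–E3.

The tools are classical. We use the orthogonal decomposition of Hoeffding (1948), a moment bound of the type due to Whittle (1960), and the martingale method of Hall (1984) and de Jong (1987). Our operator norm condition is a variant of the conditions in the last two papers.

Section 2 defines the statistic and states the results, and Section 3 discusses them. Complete proofs are in the Supplementary Material that follows.

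## 2. Methodology and main results

Put $n_1=m$, $n_2=n$, $N=m+n$, and

$$D=\Sigma_1-\Sigma_2,\qquad \delta=\operatorname{tr}D,\qquad B=\delta I_p+2D.$$

For symmetric matrices define $[A,A']=\operatorname{tr}A\operatorname{tr}A'+2\operatorname{tr}(AA')$, so that $[D,A]=\operatorname{tr}(BA)$. If $\mathbf u\sim\mathcal N(0,I_p)$, then $\mathbf u^\top D\mathbf u$ has mean $\delta$ and variance $2\operatorname{tr}(D^2)$. The random integration measure is therefore

$$\mathrm{RI}=E(\mathbf u^\top D\mathbf u)^2=[D,D]. \tag{2.1}$$

Let $x_1,\dots,x_N$ be the pooled observations, each centered at its population mean. The two samples have index sets $\mathcal I_1=\{1,\dots,m\}$ and $\mathcal I_2=\{m+1,\dots,N\}$. For $a,b$ in the same sample, the matrix $V_{ab}=\frac12(x_a-x_b)(x_a-x_b)^\top$ can be computed without knowing the means. Let $U_{ij}$ be the average of $[V_{ab},V_{a'b'}]$ over distinct indices $a,b\in\mathcal I_i$ and $a',b'\in\mathcal I_j$. The statistic is

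$$\mathrm{RI}_{m,n}=U_{11}-2U_{12}+U_{22}, \tag{2.2}$$

which is unbiased for $\mathrm{RI}$. Multiplying out the $V_{ab}$ shows that $U_{11}$, $U_{12}$ and $U_{22}$ are $A_m^1+2A_m^2$, $C_{m,n}^1+2C_{m,n}^2$ and $B_n^1+2B_n^2$ in the notation of Jiang et al. (2023). The denominators of their $B_n^2$ should be read with $n$ in place of $m$.

### 2.1 Asymptotic properties

All limits are taken as $\min\{m,n\}\to\infty$. The conditions are those of Jiang et al. (2023).

**E1.** We have $\mathbf X_j=\mu_1+\Gamma_1\mathbf Z_{1j}$ and $\mathbf Y_j=\mu_2+\Gamma_2\mathbf Z_{2j}$, where $\Gamma_i$ is $p\times m_i$, $m_i\ge p$, and $\Gamma_i\Gamma_i^\top=\Sigma_i$. For each $i$, the vectors $\mathbf Z_{ij}$ are i.i.d. with mean zero and identity covariance. Their coordinates have uniformly bounded eighth moments and fourth moment $3+\Delta_i$, for a constant $\Delta_i$. Mixed moments of total degree at most eight factor as they would for independent coordinates.

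**E2.** We have $p\to\infty$ and, for all $i,j,k,l\in\{1,2\}$, $\operatorname{tr}(\Sigma_i\Sigma_j)\to\infty$ and $\operatorname{tr}(\Sigma_i\Sigma_j\Sigma_k\Sigma_l)=o\{\operatorname{tr}(\Sigma_i\Sigma_j)\operatorname{tr}(\Sigma_k\Sigma_l)\}$.

**E3.** We have $m/N\to\tau\in(0,1)$.

With $\circ$ denoting the entrywise product, define

$$\mathcal C(A,A')=\sum_{i=1}^2\frac1{n_i}\Big(2\operatorname{tr}(A\Sigma_iA'\Sigma_i)+\Delta_i\operatorname{tr}\{(\Gamma_i^\top A\Gamma_i)\circ(\Gamma_i^\top A'\Gamma_i)\}\Big).$$

This is a covariance form, by (A.7) below. Set

$$v=\mathcal C(I_p,I_p),\qquad q^2=16\sum_{i,j=1}^2\frac{\operatorname{tr}^2(\Sigma_i\Sigma_j)}{n_in_j}+8\delta^2\sum_{i=1}^2\frac{\operatorname{tr}(\Sigma_i^2)}{n_i^2},$$

$$\sigma^2=2v^2+4\,\mathcal C(B,B)+q^2,$$

and

$$\alpha=\frac v\sigma,\qquad \beta=\frac{2\,\mathcal C(I_p,B)}{\sigma\sqrt v},\qquad \gamma=(1-2\alpha^2-\beta^2)^{1/2},$$

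with $\beta=0$ if $v=0$. The Cauchy–Schwarz inequality shows that $\gamma$ is real. Throughout, $\eta_1$ and $\eta_2$ are independent standard normal variables.

**Theorem 1.** *Under Conditions E1–E3, $\operatorname{Var}(\mathrm{RI}_{m,n})/\sigma^2\to1$, and*

$$\sup_{t\in\mathbb R}\left|P\Big(\frac{\mathrm{RI}_{m,n}-\mathrm{RI}}{\sigma}\le t\Big)-P\big\{\alpha(\eta_1^2-1)+\beta\eta_1+\gamma\eta_2\le t\big\}\right|\to0.$$

The next result identifies exactly when the conclusion of Theorem 2 of Jiang et al. (2023) holds.

**Corollary 1.** *Assume Conditions E1–E3, and let $\sigma_{m,n}$ be any positive deterministic sequence. Then*

$$\frac{\mathrm{RI}_{m,n}-\mathrm{RI}}{\sigma_{m,n}}\xrightarrow{\mathcal D}\mathcal N(0,1)$$

*if and only if $v/\sigma\to0$ and $\sigma_{m,n}/\sigma\to1$.*

Jiang et al. define their $\sigma_{m,n}$ in a supplement that we have not been able to consult. Its form does not matter, since Corollary 1 covers every choice. Their main text gives its null value as $\sqrt{24}\,s$, where

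$$s=\operatorname{tr}(\Sigma_1^2)/m+\operatorname{tr}(\Sigma_2^2)/n.$$

**Corollary 2.** *Assume Conditions E1–E3 and $H_0$.*

*(i) The Kolmogorov distance between the laws of $\mathrm{RI}_{m,n}$ and $v(\eta_1^2-1)+4s\eta_2$ tends to zero.*

*(ii) The ratio $\mathrm{RI}_{m,n}/(\sqrt{24}\,s)$ does not converge in distribution to $\mathcal N(0,1)$.*

*(iii) If $\Delta_1=\Delta_2=0$, then*

$$\frac{\mathrm{RI}_{m,n}}{\sqrt{24}\,s}\xrightarrow{\mathcal D}\frac{\eta_1^2-1+2\eta_2}{\sqrt6}, \tag{2.3}$$

*and no deterministic rescaling of $\mathrm{RI}_{m,n}$ has a standard normal limit.*

**Remark 1.** Two $\mathcal N(0,I_p)$ samples with $m=n$ and $p\to\infty$ satisfy E1–E3. By (iii), they are a counterexample to Theorem 2 of Jiang et al. (2023). By (ii), Corollary 1 of that paper fails for every sequence of models that meets its hypotheses. Their Theorem 3 fails too, because it only replaces $\sqrt{24}\,s$ by a ratio-consistent estimator.

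**Remark 2.** We always have $v=O(s)$, so normality holds whenever $\sigma/s\to\infty$. An example is Gaussian data with $\Sigma_1=2I_p$ and $\Sigma_2=I_p$. If $\Delta_1,\Delta_2>-2$, then $v$ has the exact order $s$, and $\sigma/s\to\infty$ is also necessary.

**Remark 3.** Replace $[A,A']$ by $2\operatorname{tr}(AA')$. Then (2.2) is twice the statistic of Li and Chen (2012). The proof below applies with the terms involving $S$, $J$, $v$ and $\delta$ deleted. It gives their Theorem 1 under E1–E3, including their variance formula.

## 3. Discussion

The limit in (2.3) has mean zero and variance one, and is only moderately skewed. Numerical integration gives asymptotic sizes of about 0.055 and 0.019 for the normal-calibrated test at nominal levels 0.05 and 0.01. This may explain why simulations at level 0.05 with small kurtosis did not reveal the error.

The distortion grows with the kurtosis. If $\Gamma_1=\Gamma_2=I_p$ and $\Delta_1=\Delta_2=\Delta$, then $v=(2+\Delta)s$. By Corollary 2(i), the asymptotic size at any fixed level then tends to $P(\eta_1^2>1)\approx0.32$ as $\Delta\to\infty$.

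The statistic remains a reasonable measure of the difference between two covariance matrices, but its critical values should come from the law in Corollary 2(i). We do not study the estimation of $v$ or the finite-sample accuracy of that calibration.

## Supplementary Material

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, $|\cdot|$ for the Euclidean norm, and $\|\xi\|_r=(E|\xi|^r)^{1/r}$. In S1 and S3, constants $C$ depend only on $\tau$, $\Delta_1$, $\Delta_2$ and the eighth moment bound.

For martingale differences $\xi_k$, Burkholder's inequality states that $\|\sum\xi_k\|_4^2\le C\|\sum\xi_k^2\|_2$ (Hall and Heyde, 1980, Theorem 2.10). By the triangle inequality,

$$\Big\|\sum_k\xi_k\Big\|_4^2\le C\sum_k\|\xi_k\|_4^2. \tag{A.1}$$

The results are invariant under a common rescaling of the data, so we assume

$$\|\Sigma_1\|_F+\|\Sigma_2\|_F=1,\qquad\text{and put}\qquad \epsilon=\max_i\|\Sigma_i\|_{\rm op}\le 1.$$

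Since $\|\Sigma_i\|_{\rm op}^4\le\operatorname{tr}(\Sigma_i^4)=o(\|\Sigma_i\|_F^4)$, we have $\epsilon\to0$. This is the only consequence of E2 that we use.

For $a\in\mathcal I_i$ write $\Sigma_{(a)}=\Sigma_i$ and $\Gamma_{(a)}=\Gamma_i$. For $a\ne b$ put

$$W_a=x_ax_a^\top-\Sigma_{(a)},\qquad \zeta_{ab}=x_a^\top x_b,\qquad r_{ab}=E\zeta_{ab}^2=\operatorname{tr}(\Sigma_{(a)}\Sigma_{(b)})\le1.$$

### S1. Moment bounds

**Lemma 1.** *Let $Z$ be one of the vectors $\mathbf Z_{ij}$, let $\Delta=\Delta_i$, and let $\psi=Z^\top AZ-\operatorname{tr}A$ with $A$ symmetric. Then*

$$E\psi^2=2\|A\|_F^2+\Delta\operatorname{tr}(A\circ A),\qquad \|\psi\|_4\le C\|\psi\|_2\le C\|A\|_F.$$

*Proof.* Only moments of degree at most eight occur, so we may take the coordinates of $Z$ to be independent. Write

$$\psi=\sum_kA_{kk}(Z_k^2-1)+2\sum_kZ_k\sum_{l<k}A_{kl}Z_l.$$

Orthogonality gives $E\psi^2=(2+\Delta)\sum_kA_{kk}^2+4\sum_{l<k}A_{kl}^2$, which is the stated formula.

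We have $\|Z_k^2-1\|_4^2\le C(2+\Delta)$. Indeed, both sides vanish if $\Delta=-2$, and otherwise the right side is a positive constant. Applying (A.1) to each of the three sums now gives $\|\psi\|_4^2\le CE\psi^2$. ∎

Since $\|\Gamma_i\|_{\rm op}^2\le\epsilon$ and $\|\Gamma_i^\top\Gamma_i\|_F\le1$, we obtain, for symmetric $A$ and $u\in\mathbb R^p$,

$$\|\operatorname{tr}(AW_a)\|_4\le C\epsilon\|A\|_F,\qquad \|\operatorname{tr}W_a\|_4\le C,\qquad \|u^\top x_a\|_2\le\epsilon^{1/2}|u|. \tag{A.2}$$

**Lemma 2.** *For $a\ne b$, the following hold.*

*(i) $E\zeta_{ab}^3=O(\epsilon)$, $\;E\zeta_{ab}^4=3r_{ab}^2+O(\epsilon^2)$, and $E\zeta_{ab}^8\le C$.*

*(ii) $\|\operatorname{tr}(W_aW_b)-(\zeta_{ab}^2-r_{ab})\|_4\le C\epsilon$.*

*(iii) If $\kappa$ is either $\operatorname{tr}(W_aW_b)$ or $\zeta_{ab}$, then for every square integrable $\varphi=\varphi(x_b)$,*

$$\|E(\kappa\varphi\mid x_a)\|_2\le C\epsilon\|\varphi\|_2.$$

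*Proof.* (i) Write $\zeta_{ab}=Z^\top HZ'$, where $Z,Z'$ are independent and $H=\Gamma_{(a)}^\top\Gamma_{(b)}$. Then $\|H\|_{\rm op}\le\epsilon$ and $\|H\|_F^2=r_{ab}\le1$. Hence

$$E\zeta_{ab}^3=\sum_{k,l}H_{kl}^3\,EZ_k^3\,EZ_l'^3=O(\epsilon).$$

Put $y=HZ'$. Lemma 1 with $A=yy^\top$ gives

$$E(\zeta_{ab}^4\mid Z')=3|y|^4+\Delta\sum_ky_k^4,\qquad E(\zeta_{ab}^8\mid Z')\le C|y|^8.$$

Applied to $Z'$, it gives

$$\big\||y|^2-r_{ab}\big\|_4\le C\|H^\top H\|_F\le C\epsilon,\qquad \sum_kEy_k^4\le C\sum_k(HH^\top)_{kk}^2\le C\epsilon^2.$$

Since $E|y|^2=r_{ab}$, the other two claims follow.

(ii) The difference equals $-\operatorname{tr}(\Sigma_{(b)}W_a)-\operatorname{tr}(\Sigma_{(a)}W_b)$. Apply (A.2).

(iii) Let $A=E(\varphi W_b)$. By (A.2),

$$\|A\|_F^2=E\{\varphi\operatorname{tr}(AW_b)\}\le C\epsilon\|A\|_F\|\varphi\|_2,$$

so $\|A\|_F\le C\epsilon\|\varphi\|_2$. For $\kappa=\operatorname{tr}(W_aW_b)$, the conditional expectation is $\operatorname{tr}(AW_a)$, and its norm is at most $C\epsilon^2\|\varphi\|_2$ by (A.2) again. For $\kappa=\zeta_{ab}$, the same two steps with $u=E(\varphi x_b)$ give the bound $\epsilon\|\varphi\|_2$. ∎

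### S2. A normal approximation

Call a function of several distinct observations *degenerate* if integrating out any one of them gives zero. Degenerate functions of different sets of observations are uncorrelated.

**Lemma 3.** *Let $x_1,\dots,x_N$ be independent. Let $f_a=f_a(x_a)$ and $g_{ab}=g_{ab}(x_a,x_b)$, $a<b$, be degenerate. Suppose that, for some $K>0$ and $\epsilon\ge0$, and all square integrable $\varphi=\varphi(x_b)$,*

$$\|f_a\|_4\le\frac K{\sqrt N},\qquad \|g_{ab}\|_4\le\frac KN,\qquad \|E(g_{ab}\varphi\mid x_a)\|_2\le\frac{K\epsilon}N\|\varphi\|_2. \tag{A.3}$$

*Then $T=\sum_af_a+\sum_{a<b}g_{ab}$ satisfies*

$$\big|Ee^{\mathrm iT}-e^{-\operatorname{Var}(T)/2}\big|\le C(\epsilon+N^{-1/2}),$$

*where $C$ depends only on $K$.*

*Proof.* The variables $\xi_b=f_b+\sum_{a<b}g_{ab}$ are martingale differences with sum $T$. For fixed $b$, the terms of $\xi_b$ are themselves martingale differences if $x_b$ is revealed first. Thus (A.1) gives $\|\xi_b\|_4\le CN^{-1/2}$.

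Fix $b$, and let $\langle\cdot,\cdot\rangle$ be the inner product in $L^2$ of the law of $x_b$. The functions $u_a=g_{ab}(x_a,\cdot)$, $a<b$, are independent centered random elements of this space. The conditional variance $\Lambda_b=E(\xi_b^2\mid x_1,\dots,x_{b-1})$ is the squared norm of $f_b+\sum_{a<b}u_a$. Therefore

$$\Lambda_b-E\Lambda_b=2\sum_{a<b}\langle f_b,u_a\rangle+\sum_{a<b}\big\{\langle u_a,u_a\rangle-E\langle u_a,u_a\rangle\big\}+2\sum_{a<a'<b}\langle u_a,u_{a'}\rangle.$$

Within each sum the terms are uncorrelated. Apply the last bound in (A.3) with $\varphi=f_b$ and, conditionally on $x_{a'}$, with $\varphi=u_{a'}$. Together with Jensen's inequality, this gives

$$E\langle f_b,u_a\rangle^2\le\frac{C\epsilon^2}{N^3},\qquad E\langle u_a,u_a\rangle^2\le Eg_{ab}^4\le\frac C{N^4},\qquad E\langle u_a,u_{a'}\rangle^2\le\frac{C\epsilon^2}{N^4}.$$

Consequently,

$$\|\Lambda_b-E\Lambda_b\|_2\le C(\epsilon+N^{-1/2})/N. \tag{A.4}$$

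Let $\phi_b=E\exp\{\mathrm i(\xi_1+\dots+\xi_b)\}$, with $\phi_0=1$. Expand $e^{\mathrm i\xi_b}$ to second order and condition on $x_1,\dots,x_{b-1}$. This yields

$$\big|\phi_b-e^{-E\Lambda_b/2}\phi_{b-1}\big|\le\tfrac12E|\Lambda_b-E\Lambda_b|+\tfrac16E|\xi_b|^3+\tfrac18(E\Lambda_b)^2\le\frac{C(\epsilon+N^{-1/2})}N.$$

Iterate over $b$ and use $\sum_bE\Lambda_b=\operatorname{Var}(T)$. ∎

### S3. Proof of Theorem 1

**Step 1: decomposition.** Let $w_a=1/m$ on $\mathcal I_1$ and $w_a=-1/n$ on $\mathcal I_2$. For $a\ne b$ in the same sample $\mathcal I_i$, let

$$c_{ab}=\frac1{n_i(n_i-1)},\qquad e_{ab}=(-1)^{i-1}c_{ab}.$$

For $a,b$ in different samples, let $c_{ab}=-1/(mn)$ and $e_{ab}=0$. In all cases $c_{ab}=w_aw_b+O(N^{-3})$.

Put $M=\sum_aw_aW_a$ and $P_{ab}=\frac12(x_ax_b^\top+x_bx_a^\top)$. Substituting $V_{ab}=\Sigma_{(a)}+\frac12(W_a+W_b)-P_{ab}$ into (2.2) gives

$$\mathrm{RI}_{m,n}-\mathrm{RI}=2[D,M]-2\sum_{a\ne b}e_{ab}[D,P_{ab}]+\sum_{a\ne b}c_{ab}[W_a,W_b]+R_1. \tag{A.5}$$

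Here $R_1$ is a fixed linear combination of averages, over distinct indices, of the terms

$$[W_a,P_{bb'}]=\zeta_{bb'}\operatorname{tr}W_a+2\{\zeta_{ab}\zeta_{ab'}-E(\zeta_{ab}\zeta_{ab'}\mid x_b,x_{b'})\},$$

$$[P_{ab},P_{a'b'}]=\zeta_{ab}\zeta_{a'b'}+\zeta_{aa'}\zeta_{bb'}+\zeta_{ab'}\zeta_{ba'}.$$

These terms are degenerate, and they are bounded in $L^2$ by (A.2) and Lemma 2(i). By orthogonality, a sum of $L^2$-bounded degenerate terms over $\ell$-tuples of distinct indices, $\ell\le4$, has norm $O(N^{\ell/2})$. Each average has coefficients $O(N^{-\ell})$ with $\ell\ge3$, so $\|R_1\|_2=O(N^{-3/2})$.

Now define

$$S=\operatorname{tr}M,\qquad L=2\operatorname{tr}(BM),\qquad J=\sum_{a\ne b}w_aw_b\operatorname{tr}W_a\operatorname{tr}W_b,$$

$$Q=\sum_{a<b}h_{ab},\qquad h_{ab}=4c_{ab}\operatorname{tr}(W_aW_b)-4\delta e_{ab}\zeta_{ab}.$$

Since $[D,P_{ab}]=\delta\zeta_{ab}+2x_a^\top Dx_b$, equation (A.5) reads

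$$\mathrm{RI}_{m,n}-\mathrm{RI}=J+L+Q+R_1+R_2+R_3, \tag{A.6}$$

where

$$R_2=-4\sum_{a\ne b}e_{ab}\,x_a^\top Dx_b,\qquad R_3=\sum_{a\ne b}(c_{ab}-w_aw_b)\operatorname{tr}W_a\operatorname{tr}W_b.$$

We have $\|x_a^\top Dx_b\|_2=\|\Gamma_{(a)}^\top D\Gamma_{(b)}\|_F\le\epsilon\|D\|_F\le\epsilon$. Orthogonality thus gives $\|R_2\|_2=O(\epsilon/N)$ and $\|R_3\|_2=O(N^{-2})$.

Polarizing the variance formula of Lemma 1 gives

$$\operatorname{Cov}\{\operatorname{tr}(AM),\operatorname{tr}(A'M)\}=\mathcal C(A,A'). \tag{A.7}$$

In particular $ES^2=v$, and

$$S^2-v-J=\sum_aw_a^2\{(\operatorname{tr}W_a)^2-E(\operatorname{tr}W_a)^2\}$$

has $L^2$ norm $O(N^{-3/2})$ by (A.2). Therefore

$$\mathrm{RI}_{m,n}-\mathrm{RI}=(S^2-v)+L+Q+R,\qquad \|R\|_2=o(1/N). \tag{A.8}$$

**Step 2: variances.** One of the norms $\|\Sigma_i\|_F$ is at least $1/2$, so the definition of $q$ gives

$$\sigma\ge q\ge\frac{1+|\delta|}{2N}. \tag{A.9}$$

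The $h_{ab}$ are degenerate. By Lemma 2 and (A.9),

$$\|h_{ab}\|_4\le\frac{C\sigma}N,\qquad \|E(h_{ab}\varphi\mid x_a)\|_2\le\frac{C\epsilon\sigma}N\|\varphi\|_2. \tag{A.10}$$

Parts (i) and (ii) of Lemma 2 also give

$$Eh_{ab}^2=32c_{ab}^2r_{ab}^2+16\delta^2e_{ab}^2r_{ab}+O\{\epsilon(1+|\delta|)N^{-4}\}.$$

Summing over $a<b$ and using (A.9), we obtain $EQ^2=q^2\{1+o(1)\}$.

Next, $EL^2=4\,\mathcal C(B,B)$ and $EJ^2=2v^2+O(N^{-3})$. Both $S$ and $L$ are uncorrelated with $J$ and with $Q$. The second bound in (A.10), with $\varphi=\operatorname{tr}W_b$, gives $|E(JQ)|\le C\epsilon\sigma/N=o(\sigma^2)$. Hence (A.6) yields $\operatorname{Var}(\mathrm{RI}_{m,n})/\sigma^2\to1$.

**Step 3: the limit.** Fix real $\lambda_1,\lambda_2$, and apply Lemma 3 to

$$T=\lambda_1\frac S{\sqrt\sigma}+\lambda_2\frac{L+Q}\sigma.$$

Here $g_{ab}=\lambda_2h_{ab}/\sigma$, which satisfies (A.3) by (A.10), and

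$$f_a=\lambda_1\frac{w_a\operatorname{tr}W_a}{\sqrt\sigma}+\lambda_2\frac{2w_a\operatorname{tr}(BW_a)}\sigma.$$

The first fraction has $L^4$ norm $O(N^{-1/2})$ by (A.2) and (A.9). The second is identically distributed within each sample, and its variances sum to $EL^2/\sigma^2\le1$. Its $L^2$ norm is therefore $O(N^{-1/2})$, and so is its $L^4$ norm by Lemma 1. Thus

$$Ee^{\mathrm iT}-e^{-\operatorname{Var}(T)/2}\to0.$$

Every subsequence has a further subsequence on which $(\alpha,\beta,\gamma)$ converges, say to $(\alpha_0,\beta_0,\gamma_0)$. By (A.7) and Step 2, the covariance matrix of $\big(S/\sqrt\sigma,\ (L+Q)/\sigma\big)$ then tends to

$$\begin{pmatrix}\alpha_0&\beta_0\sqrt{\alpha_0}\\ \beta_0\sqrt{\alpha_0}&\beta_0^2+\gamma_0^2\end{pmatrix}.$$

By Lévy's continuity theorem, this vector converges in distribution to $(\sqrt{\alpha_0}\,\eta_1,\ \beta_0\eta_1+\gamma_0\eta_2)$. Now (A.8) and (A.9) give

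$$\frac{\mathrm{RI}_{m,n}-\mathrm{RI}}\sigma\xrightarrow{\mathcal D}\Xi:=\alpha_0(\eta_1^2-1)+\beta_0\eta_1+\gamma_0\eta_2. \tag{A.11}$$

The variable $\Xi$ has variance one. It is thus a nonconstant polynomial in $(\eta_1,\eta_2)$, and has a continuous distribution function. Both distribution functions in Theorem 1 converge to it along the subsequence, uniformly by Pólya's theorem. Since the initial subsequence was arbitrary, the theorem follows. ∎

### S4. Proofs of the corollaries

*Proof of Corollary 1.* If $\alpha\to0$, every limit $\Xi$ in (A.11) is standard normal. Slutsky's theorem then gives sufficiency.

Conversely, suppose the normal limit holds, and take any subsequence on which (A.11) holds. By the convergence of types theorem, $\sigma_{m,n}/\sigma$ tends to some $\rho\in(0,\infty)$ along it, and $\Xi\sim\mathcal N(0,\rho^2)$. Since $E\Xi^2=1$, we have $\rho=1$. Since

$$0=E\Xi^3=8\alpha_0^3+6\alpha_0\beta_0^2,$$

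we have $\alpha_0=0$. Every subsequence contains one of this kind, so $\alpha\to0$ and $\sigma_{m,n}/\sigma\to1$. ∎

*Proof of Corollary 2.* Under $H_0$ we have $B=0$, $\beta=0$, $q=4s$ and $\sigma^2=2v^2+16s^2$. Part (i) is then Theorem 1.

If the convergence in (ii) held, Corollary 1 would give both $v/\sigma\to0$ and $\sigma/s\to\sqrt{24}$. The first of these forces $\sigma/s\to4$, a contradiction.

If $\Delta_1=\Delta_2=0$, then $v=2s$ and $\sigma=\sqrt{24}\,s$. Part (i) gives (2.3). Since $v/\sigma=1/\sqrt6$, Corollary 1 rules out every other rescaling. ∎
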